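# The Lévy processes with NIG linear combinations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random vectors in $\mathbb R^d$, $d\ge2$, whose nonzero linear combinations are all normal inverse Gaussian (NIG) are shown to have cumulant generating functions of one explicit form. This form has $d(d+1)/2-1$ more parameters than the classical multivariate NIG law, and it lets the shape parameter vary with the direction. It belongs to a Lévy process exactly when an explicit density is nonnegative, a condition that reduces to an elementary inequality in the bivariate case and in the symmetric case. For a Lévy process, the shapes of two linear combinations can differ by a factor of two, but by no more. Without infinite divisibility every ratio occurs. In the bivariate and symmetric cases, the exact threshold for the smallest shape above which all parameters are realized is found. As an application, a Lévy process is constructed that has exactly the NIG marginals and the correlation reported for a stratospheric temperature and wind model.

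## I. Introduction

The NIG distributions describe skewed and heavy-tailed data with four parameters, and they generate Lévy processes whose increments are NIG over time steps of every length (Barndorff-Nielsen, 1997). This makes them a convenient driving noise in continuous time autoregressive models, for example for stratospheric temperature (Eggen et al., 2022).

When several variables are modelled together, as in the multivariate CAR (MCAR) and CARMA processes of Marquardt and Stelzer (2007), the driving process $L$ is multiplied by a coefficient matrix. In the transformation relation of Eggen (2022), the errors of the discretized MCAR model are therefore linear combinations of the increments of $L$. Eggen takes the components of $L$ to be independent and restricts the coefficient matrix so that the errors remain NIG. This raises a question: *which driving processes give NIG errors without any such restriction?*

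One example is well known. The classical multivariate NIG process is a Brownian motion with drift run on an inverse Gaussian clock, and its class is closed under linear maps (Barndorff-Nielsen, 1977; Blæsild, 1981). However, all its linear combinations have the same shape parameter. Multivariate subordination gives NIG components with different shapes (Barndorff-Nielsen, Pedersen and Sato, 2001; Luciano and Semeraro, 2010), but it does not in general keep the linear combinations NIG.

The question is of Cramér–Wold type. A vector with Gaussian linear combinations is Gaussian. The same holds for stable laws of index at least one, but not for smaller indices (Samorodnitsky and Taqqu, 1994, Theorem 2.1.5 and Section 2.2). It fails for infinite divisibility (Dwass and Teicher, 1957; Ibragimov, 1972), although it is true for laws on $\mathbb Z^d$ (Berger and Lindner, 2022). We are not aware of an earlier treatment of the NIG case.

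The purpose of this work is to answer the question. We will see that if all nonzero linear combinations of $X$ are NIG, then
$$
\log E e^{u\cdot X}=m\cdot u+\frac{u^T\Sigma u}{1-s\cdot u+\sqrt{(1-s\cdot u)^2-u^TRu}}
$$
near the origin. The classical laws are those with $\Sigma$ proportional to $R$. Every $\Sigma$ close enough to $R$ also gives a Lévy process, so closure under linear maps is compatible with different shapes. For Lévy processes the ratio of two shapes is at most two. Larger ratios are realized by vectors that are not infinitely divisible.

The paper is organized in four further sections. Section II fixes the NIG representations. Section III gives the classification and the existence results, Section IV applies them to the errors fitted by Eggen (2022), and Section V concludes. The three theorems are proved in the appendices.

**Notation**

Throughout, $d\ge2$. For a symmetric matrix $M$, write $M[u]=u^TMu$, also for complex $u$, and $M[\partial]=\sum_{i,j}M_{ij}\partial_i\partial_j$. In the plane, $x^\perp=(-x_2,x_1)$. Roots are principal branches, $K_\eta$ is the modified Bessel function of the second kind, and $C$ is a constant that may change from line to line.

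A function is called an *mgf* if it agrees near the origin with $Ee^{u\cdot X}$ for some random vector $X$. Products of mgfs are mgfs. We use the existence and uniqueness parts of the Lévy–Khintchine theorem (Sato, 1999, Theorem 8.1), and the following fact (Lukacs, 1970, Theorem 7.1.1).

**(F)** If a real random variable $X$ has characteristic function $H(it)$, where $H$ is analytic in an open vertical strip containing $0$, then $Ee^{uX}=H(u)$ throughout the strip.

## II. Univariate and multivariate NIG laws

This section introduces a parametrization adapted to linear combinations, and explains why independent components are restrictive.

### A. Representations

For $a>|b|$, $\delta>0$ and $\gamma=\sqrt{a^2-b^2}$, the law $NIG(a,b,\delta,\mu)$ is given by
$$
\log Ee^{tX}=\mu t+\delta\Big(\gamma-\sqrt{a^2-(b+t)^2}\Big).
$$
Call $\zeta=\delta\gamma$ its *shape* and $b/a$ its *asymmetry*. Together they determine the law up to location and scale. The excess kurtosis is $3(1+4b^2/a^2)/\zeta$.

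Put $s=b/\gamma^2$, $R=a^2/\gamma^4$ and $P(t)=(1-st)^2-Rt^2$. The mean is $m=\mu+\zeta s$, the variance is $\Sigma=\zeta R$, and
$$
\log Ee^{tX}=mt+\frac{\Sigma t^2}{1-st+\sqrt{P(t)}},\qquad 
\frac{d^2}{dt^2}\log Ee^{tX}=\Sigma P(t)^{-3/2}. \tag{1}
$$
The NIG laws correspond one-to-one to the quadruples $(m,\Sigma,R,s)$ with $\Sigma>0$ and $R>s^2$.

In $\mathbb R^d$, a *parameter set* consists of vectors $m,s$ and symmetric matrices $\Sigma,R$ such that $\Sigma$ and $\Delta=R-ss^T$ are positive definite. Define
$$
\rho(u)=\sqrt{(1-s\cdot u)^2-R[u]},\qquad D(u)=1-s\cdot u+\rho(u),\qquad 
\Psi(u)=m\cdot u+\frac{\Sigma[u]}{D(u)}. \tag{2}
$$
These functions are analytic for complex $u$ with small real part, and there $\operatorname{Re}D>0$. Note that $R[u]/D(u)=1-s\cdot u-\rho(u)$.

Let $T$ be the inverse Gaussian subordinator with $\log Ee^{zT(1)}=1-\sqrt{1-2z}$, and let $W$ be an independent Brownian motion with covariance $\Delta$. Then
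$$
Y(t)=sT(t)+W(T(t))\quad\text{satisfies}\quad Ee^{u\cdot Y(t)}=e^{t(1-\rho(u))}. \tag{3}
$$
The *classical* NIG laws are the translates of the laws of $Y(\lambda)$, $\lambda>0$. They correspond to $\Sigma=\lambda R$ in (2). When $\Delta=I$, put
$$
\alpha=\sqrt{1+|s|^2},\qquad G(y)=2\Big(\frac{\alpha}{2\pi y}\Big)^{(d+1)/2}K_{(d+1)/2}(\alpha y).
$$
Integrating over the clock gives the density of $Y(\lambda)$ and the Lévy density of $Y$ as, respectively,
$$
\lambda e^{\lambda+s\cdot x}G\big(\sqrt{\lambda^2+|x|^2}\big)\qquad\text{and}\qquad e^{s\cdot x}G(|x|). \tag{4}
$$

### B. The linearly NIG property

A random vector $X$ is called *linearly NIG* if $u\cdot X$ is NIG for every $u\neq0$. A Lévy process $L$ is called linearly NIG if $L(1)$ is. In that case every $u\cdot L$ with $u\ne0$ is an NIG Lévy process.

The Euler scheme with step $h$ for an MCAR($p$) process has errors $h^{p-1}\beta(L(t+h)-L(t))$, where $\beta$ is the coefficient matrix of the noise (Eggen, 2022). The components of these errors are NIG for every $\beta$ with nonzero rows exactly when $L$ is linearly NIG.

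For two independent summands, the matching conditions imposed by Eggen are also necessary.

**Lemma 1.** *If $X_1,X_2$ are independent NIG variables and $X_1+X_2$ is NIG, then all three have the same $(R,s)$, and hence the same asymmetry.*

*Proof.* By (1), $\Sigma_1P_1^{-3/2}+\Sigma_2P_2^{-3/2}=\Sigma P^{-3/2}$ near zero. Each polynomial has one positive and one negative root, so the identity continues analytically to the upper half-plane. Suppose $P_1\ne P_2$. Since $P_1(0)=P_2(0)=1$, their positive roots or their negative roots differ. The left side is then unbounded near two real points of the same sign, which is impossible for the right side. Hence $P_1=P_2=P$. ∎

Applying the lemma to $X_1+X_2$ and $X_1+2X_2$ shows that no two components of a linearly NIG vector are independent.

## III. The classification

The form of a linearly NIG law is derived first. The parameter sets that give Lévy processes are then determined, and finally laws that are not infinitely divisible are constructed.

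### A. From the cumulants to the general form

**Theorem 1.** *A random vector $X$ is linearly NIG if and only if $\log Ee^{u\cdot X}=\Psi(u)$ near the origin for some parameter set. The parameter set is unique, $m$ is the mean and $\Sigma$ is the covariance matrix. The variable $u\cdot X$ has shape $\Sigma[u]/R[u]$ and asymmetry $s\cdot u/\sqrt{R[u]}$.*

*Proof.* See Appendix A. ∎

A matrix $B$ of full row rank transforms the parameters into $(Bm,B\Sigma B^T,BRB^T,Bs)$. We may therefore normalize either $R$ or $\Delta$ to be the identity. Invertible maps preserve the quantities
$$
\zeta_1\le\dots\le\zeta_d\quad\text{(the eigenvalues of }R^{-1}\Sigma),\qquad \chi=\sqrt{s^TR^{-1}s}\in[0,1).
$$
Here $\zeta_1$ and $\zeta_d$ are the smallest and largest shapes of a linear combination, and $\chi$ is the largest asymmetry. The law is classical exactly when $\zeta_1=\zeta_d$.

By Theorem 1, each $u\cdot X$ is distributed, up to a shift, as $u\cdot Y$ observed at a time that depends on $u$. In the presence of skewness, this possibility singles out the inverse Gaussian clock.

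**Proposition 1.** *Let $S$ be a nondeterministic subordinator with finite mgf near zero. Let $Z(t)=sS(t)+W(S(t))$, where $s\ne0$ and $W$ is an independent Brownian motion with positive definite covariance $\Delta$. Suppose that $X$ is a random vector such that, for every $u\neq0$, $u\cdot X$ is distributed as a translate of $u\cdot Z(c(u))$, where $c>0$ is not constant. Then $S$ is an inverse Gaussian subordinator.*

*Proof.* Let $\psi(z)=\log Ee^{zS(1)}$. The cumulants of $u\cdot X$ and $u\cdot Z(1)$ are polynomials in $u$, and $\kappa_n^X=c\,\kappa_n^Z$ for $n\ge2$. Thus $\kappa_2^Z\kappa_n^X=\kappa_2^X\kappa_n^Z$. The form
$$
\kappa_2^Z(u)=\psi'(0)\Delta[u]+\psi''(0)(s\cdot u)^2
$$
is positive definite, and hence irreducible over $\mathbb R$. It does not divide $\kappa_2^X$, because $c$ is not constant. It therefore divides every $\kappa_n^Z$ with $n\ge2$.

Choose real vectors $x,y$ that are orthogonal and of equal length for $\kappa_2^Z$, with $s\cdot x=1$ and $s\cdot y=0$. At $u=x+iy$, all cumulants of order at least two vanish. Since $\log Ee^{u\cdot Z(1)}=\psi(s\cdot u+\Delta[u]/2)$ near zero, evaluation at $tu$ gives
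$$
\psi(t-\vartheta t^2/2)=\psi'(0)t,\qquad \vartheta=\psi''(0)/\psi'(0)>0.
$$
Hence $\psi(z)=\psi'(0)(1-\sqrt{1-2\vartheta z})/\vartheta$. ∎

### B. An analysis of infinite divisibility

Let $w$ be the density of $sV+W(V)$, where $W$ is as in (3) and $V$ is an independent chi-squared variable with three degrees of freedom. Its mgf is $\rho^{-3}$. For $x\ne0$, define
$$
k(x)=\int_0^1(1-t)\,t^{-d}\,w(x/t)\,dt,\qquad \nu(x)=\Sigma[\partial]k(x). \tag{5}
$$

**Theorem 2.** *A parameter set belongs to a linearly NIG Lévy process if and only if $\nu\ge0$ on $\mathbb R^d\setminus\{0\}$. The process then has Lévy density $\nu$ and no Gaussian part. Moreover:*

*(a) For any $R$ and $s$, the condition holds for all $\Sigma$ in an open cone containing $R$.*

*(b) If $s=0$, the condition is equivalent to*
$$
\zeta_1+\dots+\zeta_d\le(d+1)\,\zeta_1. \tag{6}
$$

*(c) If $d=2$, normalize $R=I$ and write $x=\tau(\theta+s)$ with $\tau>0$ and $|\theta|=1$. Then*
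$$
\nu(x)=\frac{e^{-\tau}}{2\pi\tau^3(1+s\cdot\theta)^3}\Big((\tau+2)(1+s\cdot\theta)\,\Sigma[\theta]-\Sigma[(\theta+s)^\perp]\Big), \tag{7}
$$
*and the condition is equivalent to*
$$
2(1+s\cdot\theta)\,\Sigma[\theta]\ge\Sigma[(\theta+s)^\perp]\quad\text{for all }|\theta|=1. \tag{8}
$$

*Proof.* See Appendix B. ∎

The bivariate criterion gives a bound that holds in every dimension and for every asymmetry.

**Corollary 1.** *Every linearly NIG Lévy process satisfies $\zeta_d\le2\zeta_1$, and equality is attained in every dimension. For $d=2$, the inequality $\zeta_2/\zeta_1\le2/(1+\chi)$ is sufficient for the existence of the process, and $\zeta_2/\zeta_1\le2-\chi^2$ is necessary. The latter bound is attained for every $\chi$.*

*Proof.* Let $d=2$ and $R=I$, so that $|s|=\chi$. Sufficiency follows from (8) and
$$
|\theta+s|^2=2(1+s\cdot\theta)-(1-\chi^2)\le(1+\chi)(1+s\cdot\theta).
$$
For necessity, add (8) at $\theta$ and $-\theta$ to get $2\Sigma[\theta]\ge\Sigma[\theta^\perp]+\Sigma[s^\perp]$. Taking $\theta$ to be an eigenvector for $\zeta_1$ gives $2\zeta_1\ge\zeta_2+\chi^2\zeta_1$.

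If $s=(\chi,0)$ and $\Sigma=\operatorname{diag}(2-\chi^2,1)$, the left side of (8) minus the right side equals $(1-\chi^2)\theta_1^2(3+2\chi\theta_1)\ge0$. The bound is therefore attained.

In dimension $d$, apply the bivariate bound to $(u\cdot L,v\cdot L)$ for linearly independent $u,v$. Equality holds for $s=0$, $R=I$ and $\Sigma=\operatorname{diag}(1,\dots,1,2)$, which satisfy (6). ∎

### C. Existence without infinite divisibility

The factor two is a restriction on Lévy processes. For a single random vector, the ratio of the shapes is unrestricted once the smallest shape is large enough.

**Theorem 3.** *Put $\zeta_*=(d-1)(1+\chi)/2$.*

*(a) If $d=2$ or $s=0$, every parameter set with $\zeta_1\ge\zeta_*$ belongs to a linearly NIG vector.*

*(b) For arbitrary $d$ and $s$, the same conclusion holds if $\zeta_1\ge\lfloor d/2\rfloor(1+d\chi)$.*

*(c) For arbitrary $d,R,s$ and $0<\lambda<\zeta_*$, there is a $\Sigma$ with $\zeta_1=\lambda$ for which $e^{\Psi}$ is not an mgf. In particular, the threshold in (a) is exact.*

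*Proof.* See Appendix C. ∎

**Example.** For every $c\ge1$, the function
$$
\exp\left(-\frac{\xi_1^2+c\,\xi_2^2}{1+\sqrt{1+\xi_1^2+\xi_2^2}}\right)
$$
is the characteristic function of a linearly NIG vector. All its linear combinations are infinitely divisible. The vector is classical only for $c=1$, and it is infinitely divisible exactly for $c\le2$.

## IV. The bivariate MCAR errors: A case study

In applications, the marginal laws and the correlation of the errors are often estimated first. This section considers when they can be matched by a linearly NIG driving process.

### A. Prescribed symmetric marginals

**Corollary 2.** *Let two symmetric NIG laws with shapes $z_1,z_2$ and a number $q\in(-1,1)$ be given. A bivariate linearly NIG Lévy process with these marginals at time one and correlation $q$ exists if and only if*
$$
2(z_1-z_2)^2\le(1-q^2)z_1z_2 .
$$

*Proof.* Symmetry of the marginals gives $s=0$. Rescale the coordinates so that $R$ has unit diagonal. Then $\Sigma$ has diagonal $(z_1,z_2)$ and off-diagonal entry $q\sqrt{z_1z_2}$, while $\eta=R_{12}\in(-1,1)$ is free. We have
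$$
\frac{(\zeta_1+\zeta_2)^2}{\zeta_1\zeta_2}=\frac{(z_1+z_2-2\eta q\sqrt{z_1z_2})^2}{(1-\eta^2)(1-q^2)z_1z_2}.
$$
The minimum is attained at $\eta=2q\sqrt{z_1z_2}/(z_1+z_2)$ and equals $4+(z_1-z_2)^2/((1-q^2)z_1z_2)$. Condition (6) says that the displayed quotient is at most $9/2$. ∎

### B. Stratospheric temperature and U wind

For the scaled residuals of temperature and U wind, Eggen (2022) reports the NIG parameters
$$
(2.93,\ 0.398,\ 1.70,\ -0.234)\qquad\text{and}\qquad(3.13,\ -0.0781,\ 1.77,\ 0.0471),
$$
and a covariance matrix with correlation $q\approx-0.022$. These estimates are treated here as exact values.

The asymmetries are $s_1\approx0.136$ and $s_2\approx-0.025$, and the shapes are $z_1\approx4.93$ and $z_2\approx5.54$. The reported variances suggest that the first two entries of each quadruple are in fact $a\delta$ and $b\delta$. That reading leaves the asymmetries unchanged and gives the shapes $2.90$ and $3.13$. In both readings $1<z_2/z_1<1.13$, which is all that is needed about the shapes.

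Neither standard construction reproduces these values exactly. A classical law requires $z_1=z_2$. If two independent NIG processes are mixed, then $q\ne0$ forces one of them to enter both errors, and Lemma 1 gives $|s_1|=|s_2|$.

Now take
$$
R=I,\qquad s=(s_1,s_2),\qquad \Sigma=\begin{pmatrix}z_1&q\sqrt{z_1z_2}\\ q\sqrt{z_1z_2}&z_2\end{pmatrix}.
$$
Then $\chi<0.14$ and $|\Sigma_{12}|<0.024z_1$, so
$$
\frac{\zeta_2}{\zeta_1}<\frac{1.154}{0.976}<1.19<\frac2{1+\chi}.
$$
By Corollary 1 there is a Lévy process with Lévy density (7). After the coordinates are rescaled and a drift is added, its unit increments have exactly the fitted marginals and correlation. Every nonzero weighted sum of the two errors is NIG, over time steps of every length.

## V. Conclusions

Theorems 1 and 2 describe all Lévy processes whose nonzero linear combinations are NIG. This class is strictly larger than the classical one, and its shapes vary by at most a factor of two. It supplies driving processes for which the Euler errors of an MCAR model stay NIG for every coefficient matrix with nonzero rows.

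Some points remain open. For $d\ge3$ and $s\ne0$, the criterion $\nu\ge0$ has not been reduced to an elementary inequality, and Theorem 3 only bounds the existence threshold from both sides. Below the threshold, we have not determined which parameter sets give laws that are not infinitely divisible.

## Appendix A: Proof of Theorem 1

If the cumulant generating function is $\Psi$, restrict it to the line through $u$ and compare with (1). This shows that $u\cdot X$ is NIG with parameters $(m\cdot u,\Sigma[u],R[u],s\cdot u)$. Uniqueness and the remaining formulas follow.

Conversely, let $X$ be linearly NIG. Its components have exponential moments, so its mgf is analytic near zero. The cumulants $\kappa_n(u)$ of $u\cdot X$ are homogeneous polynomials of degree $n$, and $\kappa_2$ is positive definite.

For $u\neq0$, let $s(u)$ and $R(u)$ be the parameters of $u\cdot X$, and put $P(t)=(1-s(u)t)^2-R(u)t^2$. By (1),
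$$
F(t):=\sum_{n\ge0}\kappa_{n+2}(u)\frac{t^n}{n!}=\kappa_2(u)P(t)^{-3/2}.
$$
In particular,
$$
\kappa_3=3\kappa_2s,\qquad \kappa_4=3\kappa_2(R+4s^2).
$$
Thus $s$ and $R$ are rational functions of $u$, homogeneous of degrees one and two. We show that they are polynomials.

Let $\mathcal A=\mathbb R[u_1,\dots,u_d]$. Let $c\in\mathcal A$ be the least common denominator of the coefficients of $P$, and set $P_0=cP\in\mathcal A[t]$. In the ring of formal power series $\mathcal A[[t]]$,
$$
F^2P_0^3=\kappa_2^2c^3 .
$$
Suppose that $c$ has an irreducible factor $\pi$. By minimality of $c$, the reduction of $P_0$ modulo $\pi$ is nonzero. Let $\pi^j$ be the highest power of $\pi$ dividing all coefficients of $F$. It divides $\kappa_2\neq0$, so $j$ is finite. The series $F_0=F/\pi^j$ also has nonzero reduction, whereas
$$
F_0^2P_0^3=(\kappa_2/\pi^j)^2c^3\equiv0\pmod\pi .
$$
This is impossible, since $(\mathcal A/(\pi))[[t]]$ is an integral domain.

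Hence $c$ is constant, $s(u)$ is a linear form and $R(u)$ is a quadratic form. As $R(u)>s(u)^2$ for $u\neq0$, these forms together with $\kappa_1,\kappa_2$ define a parameter set. By (1), the analytic functions $\log Ee^{u\cdot X}$ and $\Psi(u)$ agree near zero on every line through the origin. They therefore have the same Taylor series. ∎

## Appendix B: Proof of Theorem 2

All assertions are compatible with invertible linear changes of coordinates, and we may take $m=0$. The proof has five stages.

**1. Bounds for $k$.** Normalize $\Delta=I$. Integration over $V$ gives
$$
w(x)=C e^{s\cdot x}|x|^{(3-d)/2}K_{(d-3)/2}(\alpha|x|).
$$
For $j=0,1,2$, the standard Bessel asymptotics give
$$
|\nabla^jw(x)|\le C|x|^{2-d-j}\quad(|x|\le1),\qquad 
|\nabla^jw(x)|\le C|x|^{1-d/2}e^{s\cdot x-\alpha|x|}\quad(|x|\ge1).
$$
Differentiating (5) and substituting $y=r/t$, we obtain for $|\theta|=1$
$$
\nabla^jk(r\theta)=r^{1-d-j}\int_r^\infty(y-r)\,y^{d-3+j}(\nabla^jw)(y\theta)\,dy. \tag{9}
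$$
Since $\alpha>|s|$, it follows that $k$ is twice continuously differentiable away from zero and
$$
|\nabla^jk(x)|\le C|x|^{1-d-j}\quad(|x|\le1),\qquad 
|\nabla^jk(x)|\le C|x|^{-1-d/2}e^{s\cdot x-\alpha|x|}\quad(|x|\ge1). \tag{10}
$$
In particular, $\int|x|^2|\nu(x)|\,dx<\infty$.

**2. The criterion.** For small real $u$, Taylor's formula applied to (1) gives
$$
\int e^{u\cdot x}k(x)\,dx=\int_0^1(1-t)\rho(tu)^{-3}dt=\frac1{D(u)}.
$$
By (10), the equality of the outer terms extends analytically to complex $u$ with small real part.

For such $u$, let $f(x)=e^{u\cdot x}-1-u\cdot x$, and integrate $f\,\Sigma[\partial]k$ by parts twice over $|x|>\varepsilon$. Near zero, $f=O(|x|^2)$ and $\nabla f=O(|x|)$. By (10), the boundary terms at $|x|=\varepsilon$ are $O(\varepsilon)$, and those at infinity vanish. Therefore
$$
\int(e^{u\cdot x}-1-u\cdot x)\,\nu(x)\,dx=\Sigma[u]\int e^{u\cdot x}k(x)\,dx=\Psi(u). \tag{11}
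$$
If $\nu\ge0$, this is a Lévy–Khintchine representation, and the process exists.

Conversely, suppose that the process exists, with Lévy measure $\Pi$. Its characteristic exponent is $\Psi(i\xi)$. Write $\nu=\nu^+-\nu^-$ and move the $\nu^-$ term of (11) to the other side. Uniqueness of the Lévy–Khintchine representation shows that there is no Gaussian part and that $\Pi+\nu^-dx=\nu^+dx$. The measures $\nu^+dx$ and $\nu^-dx$ are mutually singular, so $\nu^-=0$ almost everywhere. By continuity, $\nu\ge0$ everywhere.

**3. Part (a).** Applying stage 2 to $Y$ shows that $R[\partial]k(x)=e^{s\cdot x}G(|x|)$, see (4). This function is bounded below by a positive multiple of $|x|^{-d-1}$ for $|x|\le1$, and of $|x|^{-1-d/2}e^{s\cdot x-\alpha|x|}$ for $|x|\ge1$. Thus $|\nabla^2k|\le C\,R[\partial]k$ by (10). It follows that $\nu\ge0$ for all $\Sigma$ near $R$, and for their positive multiples.

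**4. Part (b).** Now $s=0$ and $R=\Delta=I$, so $w$ and $k$ are radial. As $w$ is a scale mixture of centred Gaussian densities, $w'(r)<0$. By (9),
$$
k'(r)=-r^{-d}g(r),\qquad g(r)=\int_r^\infty(y-r)y^{d-2}|w'(y)|\,dy .
$$
Here $0<g(0+)<\infty$. Further, $-rg'(r)=r\int_r^\infty y^{d-2}|w'(y)|\,dy$ is positive, and it tends to zero as $r\downarrow0$ by dominated convergence. The formula for the Hessian of a radial function gives
$$
r^{d+1}\nu(r\theta)=g(r)\big((d+1)\Sigma[\theta]-\operatorname{tr}\Sigma\big)-rg'(r)\,\Sigma[\theta].
$$
This is nonnegative for all $r$ and $\theta$ exactly when $(d+1)\zeta_1\ge\operatorname{tr}\Sigma$.

**5. Part (c).** Let $d=2$ and $R=I$. Since $|s|<1$, the relation $x=\tau(\theta+s)$ defines smooth coordinates away from zero. With $J=1+s\cdot\theta$ and $d\theta$ denoting arc length, we have $dx=\tau J\,d\tau\,d\theta$. Recall that
$$
\frac1{2\pi}\int\log(A-u\cdot\theta)\,d\theta=\log\frac{A+\sqrt{A^2-|u|^2}}2,\qquad A>|u|. \tag{12}
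$$
Differentiating twice shows that the circular means of $(A-u\cdot\theta)^{-2}$ and $\theta(A-u\cdot\theta)^{-2}$ are $A(A^2-|u|^2)^{-3/2}$ and $u(A^2-|u|^2)^{-3/2}$. With $A=1-s\cdot u$, this gives
$$
\frac1{2\pi}\int e^{u\cdot x-\tau}dx=\frac1{2\pi}\int\frac{J\,d\theta}{(A-u\cdot\theta)^2}=\frac{A+s\cdot u}{\rho(u)^3}=\rho(u)^{-3}.
$$
Hence $w=e^{-\tau}/(2\pi)$. Consequently $k=k_0(\tau)$, where
$$
k_0(\tau)=\frac1{2\pi}\int_1^\infty\Big(1-\frac1y\Big)e^{-y\tau}dy,\qquad 
k_0'=-\frac{e^{-\tau}}{2\pi\tau^2},\qquad k_0''=\frac{(\tau+2)e^{-\tau}}{2\pi\tau^3}.
$$

Let $\varphi$ be the angle of $\theta$ and put $v=(\theta+s)^\perp$. The differential of $x$ is $(\theta+s)\,d\tau+\tau\theta^\perp d\varphi$. Taking scalar products with $\theta$ and $v$ gives $\nabla\tau=\theta/J$ and $\nabla\varphi=v/(\tau J)$. Since $\partial_\varphi(\theta/J)=v/J^2$,
$$
\nabla^2\tau=\frac{vv^T}{\tau J^3}.
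$$
Substitution in $\nu=k_0''\,\Sigma[\nabla\tau]+k_0'\operatorname{tr}(\Sigma\nabla^2\tau)$ yields (7). The bracket in (7) increases with $\tau$, so it is always nonnegative exactly when (8) holds. ∎

## Appendix C: Proof of Theorem 3

Take $m=0$, and define
$$
H_{n,\lambda}(u)=\big(D(u)/2\big)^{n}\exp\big(\lambda R[u]/D(u)\big).
$$

**1. A factorization.** Let $\widetilde Y(t)=Y(t)+st$. By (3), $Ee^{u\cdot\widetilde Y(t)}=e^{t(2-D(u))}$. Let $N$ be an independent standard normal variable and $v\in\mathbb R^d$. The Gaussian integral familiar from the noncentral chi-squared law gives
$$
E\exp\big(u\cdot(Nv+\widetilde Y(N^2/4))\big)=\int e^{y\,v\cdot u-y^2D(u)/4}\frac{dy}{\sqrt{2\pi}}
=\Big(\frac2{D(u)}\Big)^{1/2}e^{(v\cdot u)^2/D(u)}.
$$
Call this mgf $M_v$.

The matrix $\Sigma-\zeta_1R$ is positive semidefinite of rank at most $d-1$. For any integer $2n\ge d-1$, it can be written as $\sum_{j=1}^{2n}v_jv_j^T$, with zero vectors allowed. Then
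$$
e^{\Psi}=H_{n,\zeta_1}\prod_{j=1}^{2n}M_{v_j}.
$$
It suffices to show that $H_{n,\zeta_1}$ is an mgf, with $n=(d-1)/2$ in (a) and $n=\lfloor d/2\rfloor$ in (b).

**2. Part (a) for $s=0$.** Normalize $R=I$ and let $\lambda\ge n$. Then $H_{n,\lambda}(i\xi)=e^{-\phi(|\xi|^2)}$, where
$$
\phi(z)=\lambda(\sqrt{1+z}-1)-n\log\frac{1+\sqrt{1+z}}2,\qquad 
\phi'(z)=\frac{\lambda-n}{2\sqrt{1+z}}+\frac{n}{2(1+\sqrt{1+z})}.
$$
A completely monotone function of a Bernstein function is completely monotone (Schilling, Song and Vondraček, 2012, Chapter 3). Thus $\phi'$ is completely monotone. As $\phi(0)=0$, it follows that $\phi$ is a Bernstein function and that $e^{-\phi(z)}=Ee^{-zU}$ for a random variable $U\ge0$. An independent standard normal vector multiplied by $\sqrt{2U}$ has characteristic function $H_{n,\lambda}(i\xi)$. By (F), $H_{n,\lambda}$ is an mgf.

**3. Part (a) for $d=2$.** Normalize $R=I$ and use the coordinates $x=\tau(\theta+s)$, with $J=1+s\cdot\theta\le1+\chi$. By (12) and Frullani's integral,
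$$
-\log\frac{D(u)}2=\int(e^{u\cdot x}-1)\,\Lambda(dx),\qquad \Lambda(dx)=\frac{e^{-\tau}}{2\pi\tau}\,d\tau\,d\theta .
$$
By (7) with $\Sigma=I$, the Lévy measure of $Y$ is
$$
\Pi_Y(dx)=\frac{e^{-\tau}(\tau J+1-\chi^2)}{2\pi\tau^2J^2}\,d\tau\,d\theta\ \ge\ \frac{\Lambda(dx)}{1+\chi}.
$$
If $\lambda\ge n(1+\chi)$, then $\lambda\Pi_Y-n\Lambda$ is a Lévy measure. Since
$$
\log H_{n,\lambda}(u)=\int(e^{u\cdot x}-1-u\cdot x)(\lambda\Pi_Y-n\Lambda)(dx)-n\,u\cdot\!\int x\,\Lambda(dx),
$$
the function $H_{n,\lambda}$ is an mgf.

**4. Part (b).** Since $H_{n,\lambda}=(H_{1,\lambda/n})^n$ and $n$ is an integer, it is enough to treat $H_{1,\lambda}$ for $\lambda\ge1+d\chi$. Normalize $\Delta=I$, so that $\chi=|s|/\alpha$, and put $y=\sqrt{\lambda^2+|x|^2}$.

By (4), the function $p_\lambda(x)=\lambda e^{s\cdot x}G(y)$ satisfies $\int e^{u\cdot x}p_\lambda(x)\,dx=e^{-\lambda\rho(u)}$. Its derivatives decay exponentially in $x$. Hence
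$$
\int e^{u\cdot x}(1+s\cdot\nabla-\partial_\lambda)p_\lambda(x)\,dx=D(u)e^{-\lambda\rho(u)}
$$
for small $u$. The right side equals $2e^{-\lambda}e^{\lambda s\cdot u}H_{1,\lambda}(u)$, so it remains to check that the integrand is nonnegative.

Let $\ell=-G'(y)/G(y)$ and $\eta=(d+1)/2$. Then
$$
\ell=\alpha\frac{K_{\eta+1}(\alpha y)}{K_\eta(\alpha y)}=\alpha\frac{K_{\eta-1}(\alpha y)}{K_\eta(\alpha y)}+\frac{d+1}y .
$$
Since $K_\eta$ increases with $\eta\ge0$, we get $\alpha\le\ell\le\alpha+(d+1)/y$. Therefore
$$
\begin{aligned}
\frac{(1+s\cdot\nabla-\partial_\lambda)p_\lambda}{p_\lambda}
&=\alpha^2-\frac1\lambda-\ell\,\frac{s\cdot x-\lambda}{y}\\
&\ge\alpha^2-\alpha|s|-\frac1\lambda+\frac{\alpha\lambda-(d+1)|s|}y\\
&=\frac1{1+\chi}-\frac1\lambda+\frac{\alpha(\lambda-(d+1)\chi)}y .
\end{aligned}
$$
This is nonnegative, because $1+d\chi\ge\max\{1+\chi,(d+1)\chi\}$.

**5. Part (c).** Normalize $R=I$ and $s=(0,\dots,0,\chi)$, and put $n=(d-1)/2$. Suppose that $e^\Psi$ is an mgf for $\Sigma=\operatorname{diag}(M,\dots,M,\lambda)$ with arbitrarily large $M$. We show that $\lambda\ge n(1+\chi)$.

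For a scalar $z$, write $\rho_0(z)=\sqrt{(1-\chi z)^2-z^2}$ and $D_0(z)=1-\chi z+\rho_0(z)$. Divide the first $d-1$ coordinates by $\sqrt M$ and let $M\to\infty$. By Lévy's continuity theorem,
$$
\Phi(\xi,t)=\exp\Big(-\frac{|\xi|^2+\lambda t^2}{D_0(it)}\Big),\qquad \xi\in\mathbb R^{d-1},\ t\in\mathbb R,
$$
is the characteristic function of a vector $(X',X_d)$. For $\varepsilon>0$, the function
$$
t\mapsto\int\Phi(\xi,t)e^{-\varepsilon|\xi|^2}d\xi=(\pi/\varepsilon)^nE\big[e^{itX_d}e^{-|X'|^2/(4\varepsilon)}\big]
$$
is positive definite. Since $\operatorname{Re}(1/D_0(it))>0$, it converges as $\varepsilon\downarrow0$ to $(2\pi)^nH(it)$, where
$$
H(z)=\big(D_0(z)/2\big)^n\exp\big(\lambda(1-\chi z-\rho_0(z))\big).
$$
By Bochner's theorem, $H(it)$ is a characteristic function.

In the strip $-1/(1-\chi)<\operatorname{Re}z<1/(1+\chi)$, both $\rho_0^2$ and $D_0$ have positive real part, so $H$ is analytic there. By (F), $\log H$ is a cumulant generating function on the real interval of this strip, and hence convex. Its derivative is
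$$
(\log H)'=\Big(\frac n{D_0}-\lambda\Big)\rho_0'-\chi\Big(\frac n{D_0}+\lambda\Big).
$$
As $z\uparrow1/(1+\chi)$, we have $D_0\to1/(1+\chi)$ and $\rho_0'\to-\infty$. If $\lambda<n(1+\chi)$, the derivative tends to $-\infty$, which contradicts convexity. ∎

## References

Barndorff-Nielsen, O. E., "Exponentially decreasing distributions for the logarithm of particle size," *Proc. R. Soc. Lond. A* **353**, 401–419 (1977).

Barndorff-Nielsen, O. E., "Normal inverse Gaussian distributions and stochastic volatility modelling," *Scand. J. Statist.* **24**, 1–13 (1997).

Barndorff-Nielsen, O. E., Pedersen, J., and Sato, K., "Multivariate subordination, self-decomposability and stability," *Adv. Appl. Probab.* **33**, 160–187 (2001).

Berger, D. and Lindner, A., "A Cramér–Wold device for infinite divisibility of $\mathbb Z^d$-valued distributions," *Bernoulli* **28** (2022), arXiv:2011.08530.

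Blæsild, P., "The two-dimensional hyperbolic distribution and related distributions, with an application to Johannsen's bean data," *Biometrika* **68**, 251–263 (1981).

Dwass, M. and Teicher, H., "On infinitely divisible random vectors," *Ann. Math. Statist.* **28**, 461–470 (1957).

Eggen, M. D., "The multivariate ARMA/CARMA transformation relation," arXiv:2205.05080 (2022).

Eggen, M. D., Dahl, K. R., Näsholm, S. P., and Mæland, S., "Stochastic modeling of stratospheric temperature," *Math. Geosci.* (2022), doi:10.1007/s11004-021-09990-6.

Ibragimov, I. A., "On a problem of C. R. Rao on i.d. laws," *Sankhyā A* **34**, 447–448 (1972).

Luciano, E. and Semeraro, P., "Multivariate time changes for Lévy asset models: Characterization and calibration," *J. Comput. Appl. Math.* **233**, 1937–1953 (2010).

Lukacs, E., *Characteristic Functions*, 2nd ed. (Griffin, 1970).

Marquardt, T. and Stelzer, R., "Multivariate CARMA processes," *Stochastic Process. Appl.* **117**, 96–120 (2007).

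Samorodnitsky, G. and Taqqu, M. S., *Stable Non-Gaussian Random Processes* (Chapman & Hall, 1994).

Sato, K., *Lévy Processes and Infinitely Divisible Distributions* (Cambridge University Press, 1999).

Schilling, R. L., Song, R., and Vondraček, Z., *Bernstein Functions*, 2nd ed. (De Gruyter, 2012).
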